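\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,total={17cm,23.5cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\mf}{\mathbf}

\title{Order-Optimal Leader Estimation:\\ The Accuracy Limits of Sampled-Data Distributed Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a network can estimate a leader's signal and its first $m$ derivatives when the next derivative is bounded by $L$, the sampling period is $\Delta$, and the leader is measured with noise of amplitude $\varepsilon$. We give a protocol in which each agent broadcasts only its scalar estimate and does not know which neighbor is the leader. If the links between followers are noise-free, its error in the $\mu$-th derivative is at most $CL\tau^{m+1-\mu}$ after a finite time, where $\tau=D\Delta+(\varepsilon/L)^{1/(m+1)}$ and $D$ is the depth of the network. Neither the tuning nor $C$ depends on the network, which may be directed and time-varying, with depth measured along links that last two samples. On every fixed network, no algorithm improves on this bound by more than a constant factor, even with unlimited communication. Link noise of amplitude $\delta$ replaces $\varepsilon$ by $\varepsilon+D\delta$ if either $D$ or $\delta$ is known. If neither is known, there is a sharp trade-off. Among anonymous time-invariant protocols that broadcast their estimate and have bounded states and uniform transients, a signal error $O(D^q+\delta^p)$ on all time-varying directed networks is attainable if and only if $q\ge m+1$ and $1/p+1/q\le1$. In that class, an error linear in $\delta$ at depth two, uniformly in the number of agents, forces an error exponential in $D$.
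\end{abstract}

\section{Introduction}

In distributed differentiation, every agent of a network has to estimate a signal and its derivatives, although only a few agents hear the leader that produces it. The estimates serve as references for local tracking and formation controllers. With sampled and noisy communication they cannot be exact. The usefulness of a protocol for a large team therefore depends on how its error grows with the network.

Aldana-L\'opez, G\'omez-Guti\'errez, Usai and Haimovich~\cite{source} coupled copies of Levant's robust exact differentiator (RED)~\cite{levant2003} through the Laplacian of a fixed undirected graph. Their agents exchange one scalar and need not identify the leader. They obtained errors of order $\Delta^{m+1-\mu}$ under sampling and $\varepsilon^{(m+1-\mu)/(m+1)}$ under noise on the leader's signal. The gains depend on the network, and so do the unspecified constants in these bounds. Chen, Du, Li and Yu~\cite{chen} treated the same structure in continuous time on strongly connected digraphs. Aldana-L\'opez~\cite{chains} recently gave a Lyapunov framework and a gain-selection procedure for it at every order, again with gains that depend on the graph.

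For a single differentiator, the best order of accuracy is classical~\cite{levant1998,levant2003,livne}, and Seeber and Haimovich~\cite{seeber} have constructed exact differentiators of every order with optimal worst-case error. We know of no counterpart for networks. The natural benchmark is flooding of the leader's samples, which is set aside in~\cite{source} because it needs an identified leader and more bandwidth. There are reasons to doubt that a local rule can match it. Linear followers with two integrators amplify errors along a string~\cite{seiler}, and linear high-order consensus with fixed gains loses stability on growing families of graphs~\cite{tegling}.

Our construction uses two ideas from first-order agreement. The amortized midpoint algorithm of Charron-Bost, F\"ugger and Nowak~\cite{midpoint} spreads the hull of the agents' values and then contracts it. The dynamic max-consensus protocol of Deplano, Franceschelli and Giua~\cite{deplano} forgets outdated extremes through a constant leak. We let the leak depend on the width of the hull, in such a way that it dominates the prediction error of a local RED. Our lower bounds are indistinguishability arguments. Such arguments are standard for single differentiators~\cite{levant1998,seeber}, and they show that certain agreement tasks in dynamic networks require a known diameter~\cite{biely}.

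The contributions are the following, with $n=m+1$.
\begin{itemize}
\item We give a scalar protocol whose accuracy depends on the network only through its depth $D$ (Theorem~\ref{th:main}). The network may be directed and time-varying, provided the links counted for the depth last two samples. In the noise model of~\cite{source}, the protocol needs only $m$, $L$ and $\Delta$, and it has the accuracy order of one RED with sampling period $D\Delta$.
\item We show that this accuracy is optimal up to a constant on every fixed network, among all deterministic algorithms, flooding included (Theorem~\ref{th:lower}).
\item With link noise $\delta$ and known depth, the protocol behaves like a RED with noise $\varepsilon+D\delta$. On fixed undirected networks, the factor $D$ is unavoidable for agents that broadcast their estimate, once $\delta$ exceeds four times their noise-free error.
\item When $D$ and $\delta$ are both unknown, we find exactly which bounds $O(D^q+\delta^p)$ on the signal error are attainable (Theorem~\ref{th:trade}). This concerns time-varying directed networks and the anonymous protocols of Definitions~\ref{def:anon} and~\ref{def:guar}, which may be nonlinear, discontinuous and adaptive.
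\end{itemize}
Table~\ref{tab} compares these results with earlier distributed differentiators.

\begin{table}[ht]
\centering\small
\begin{tabular}{m{1.6cm} m{4.1cm} m{2.6cm} m{2.1cm} m{4.2cm}}
\textbf{Observer}&\textbf{Network}&\textbf{Time domain}&\textbf{Tuning uses the graph}&\textbf{Sampling error in $u^{(\mu)}$}\\\hline
\cite{chen}&fixed, strongly connected&continuous&yes&--\\
\cite{chains}&fixed, undirected&continuous&yes&--\\
\cite{source}&fixed, undirected&cont./sampled&yes&$c_\mu(\text{graph},L)\,\Delta^{n-\mu}$\\
This work&time-varying, directed&sampled&no&$CL(D\Delta)^{n-\mu}$, order-optimal
\end{tabular}
\caption{Arbitrary-order distributed differentiators with scalar messages and noise-free links between followers.}
\label{tab}
\end{table}

Section~\ref{sec:main} presents the protocol and proves its accuracy. Section~\ref{sec:perf} proves the lower bounds and the trade-off. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} concludes.

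\textbf{Notation:} Throughout, $m\ge1$ and $n=m+1$. We put $\sgn{x}{\alpha}=|x|^\alpha\operatorname{sign}(x)$ for $\alpha>0$ and $\sgn{x}{0}=\operatorname{sign}(x)$, with $\operatorname{sign}(0)=0$. Square brackets hold the sample index, and a superscript $+$ marks the value at the next sample. The $s$-fold composition of a map $\psi$ is $\psi^s$. The positive constants $C$ and $c$ depend only on $m$ and on the gains $k_0,\dots,k_m,\kappa$ introduced below, and may differ between statements.

\section{Main result}\label{sec:main}

\subsection{Problem statement: a distributed interval differentiator}

The leader, labelled $0$, produces a signal $u$ whose $m$-th derivative is Lipschitz with a known constant $L>0$. There are $N$ followers. At sample $k\ge0$, follower $i$ holds estimates $x_{i,\mu}[k]$ of $u^{(\mu)}(k\Delta)$, $\mu=0,\dots,m$, and broadcasts $x_{i,0}[k]$. It hears a set $\mathcal N_i[k]$ of other agents, and from each $j\in\mathcal N_i[k]$ it receives a value $y_{ij}[k]$ with
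\begin{equation}\label{eq:noise}
|y_{i0}[k]-u(k\Delta)|\le\varepsilon,\qquad |y_{ij}[k]-x_{j,0}[k]|\le\delta\quad(j\ne0).
\end{equation}
We call $\varepsilon$ the \emph{leader noise} and $\delta$ the \emph{link noise}. The model of~\cite{source} has $\delta=0$. Follower $i$ sees only the multiset $\mathcal Y_i[k]$ of received values, without their senders.

\begin{assumption}\label{as:depth}
The network has \emph{depth at most $D$}, where $D\ge1$ is an integer. That is, for every $k\ge0$ and every follower $i$ there are agents $0=i_0,i_1,\dots,i_D=i$ such that, for each $d<D$, either $i_{d+1}=i_d$, or $i_{d+1}$ is a follower that hears $i_d$ at both samples $k+2d$ and $k+2d+1$.
\end{assumption}

All other links are arbitrary, and the network need not be connected at any single sample. For a fixed network, the least such $D$ is the largest distance from the leader to a follower, and we call it the depth.

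\begin{assumption}\label{as:gains}
The gains $k_0,\dots,k_m$ are those of a convergent single RED, i.e., the origin of the inclusion~\eqref{eq:incl} in Appendix~\ref{sec:aux} is globally asymptotically stable.
\end{assumption}

Such gains exist for every $m$~\cite{levant2003}. A \emph{leak} is a concave nondecreasing function $\lambda$ on $[0,\infty)$ with $0\le\lambda(w)\le w/4$. Every leak is Lipschitz with constant $1/4$.

Follower $i$ stores an interval $[\ell_i,r_i]$, RED states $z_{i,0},\dots,z_{i,m}$, and a bit that flips at every sample. Its estimate $x_{i,0}$ is $\ell_i$ or $r_i$ according to the bit, so it broadcasts the two endpoints alternately. The bits of different agents need not agree. The other estimates are $x_{i,\mu}=z_{i,\mu}$ for $\mu\ge1$. At each sample the follower computes
\[
\underline y_i=\min(\{\ell_i\}\cup\mathcal Y_i),\qquad
\overline y_i=\max(\{r_i\}\cup\mathcal Y_i),\qquad
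w_i=\overline y_i-\underline y_i,\qquad
F_i=\sum_{\nu=1}^m\frac{\Delta^\nu}{\nu!}z_{i,\nu},
\]
and updates its state by
\begin{align}
\ell_i^+&=\underline y_i+\lambda(w_i)+F_i,\qquad\quad r_i^+=\overline y_i-\lambda(w_i)+F_i,\label{eq:interval}\\
z_{i,\mu}^+&=\sum_{\nu=0}^{m-\mu}\frac{\Delta^\nu}{\nu!}z_{i,\mu+\nu}
-\Delta k_\mu L^{\frac{\mu+1}{n}}\sgn{z_{i,0}-\frac{\ell_i+r_i}{2}}{\frac{m-\mu}{n}},\qquad\mu=0,\dots,m.\label{eq:red}
\end{align}
Thus the interval is enlarged to contain everything heard, shrunk by the leak, and shifted by the predicted motion of the leader. Note that $\ell_i^+\le r_i^+$. Equation~\eqref{eq:red} is the discrete RED of Livne and Levant~\cite{livne}, driven by the agent's own midpoint. The leader needs no special treatment, because it looks like an agent whose interval is a point.

\subsection{Main Theorem}

We use leaks of the form
\begin{equation}\label{eq:leak}
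\lambda(w)=\min\left\{\frac w4,\ 8\kappa\Delta L^{\frac1n}w^{\frac mn}+\lambda_0(w)\right\},
\end{equation}
where $\lambda_0$ is nonnegative, concave and nondecreasing. The size of the initial error is the least $\rho_0\ge0$ such that, for all $i$ and $\mu$,
\[
|\ell_i[0]-u(0)|\le L\rho_0^n,\qquad |r_i[0]-u(0)|\le L\rho_0^n,\qquad |z_{i,\mu}[0]-u^{(\mu)}(0)|\le L\rho_0^{n-\mu}.
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:depth} and~\ref{as:gains} hold. There is $\kappa_0\ge1$, depending only on $m$ and $k_0,\dots,k_m$, such that for every $\kappa\ge\kappa_0$ the protocol \eqref{eq:interval}--\eqref{eq:leak} satisfies
\begin{equation}\label{eq:bound}
|x_{i,\mu}[k]-u^{(\mu)}(k\Delta)|\le CL\,\max\{\tau,\ C\rho_0-ck\Delta\}^{\,n-\mu},
\qquad \tau=D\Delta+\left(\frac{\varepsilon+\eta}{L}\right)^{\frac1n},
\end{equation}
for all initial states, all followers $i$, all $\mu=0,\dots,m$ and all $k\ge0$, in each of the following cases.
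\begin{itemize}
\item[(i)] Nothing is known about the network or the noise: $\lambda_0=0$ and $\eta=\delta\,\big(\delta/(L\Delta^n)\big)^{1/m}$.
\item[(ii)] A bound $\bar D\ge D$ is known: $\lambda_0(w)=w/(32\bar D)$ and $\eta=\bar D\delta$.
\item[(iii)] A bound $\bar\delta\ge\delta$ is known: $\lambda_0=\bar\delta$ and $\eta=D\bar\delta$.
\end{itemize}
\end{theorem}

The number of agents appears nowhere, and $\varepsilon$ is never used in the tuning. The steady-state bound $CL\tau^{n-\mu}$ holds from time $C\rho_0/c$ on, and this time is independent of the network and of $\Delta$. Without noise, the error after that time tends to zero with $\Delta$.

\subsection{Proof of the main result}

Measure time in units of $\Delta$ and $\mu$-th derivatives in units of $L\Delta^{n-\mu}$. This preserves the form of \eqref{eq:noise}--\eqref{eq:bound}, so all proofs take $L=\Delta=1$.

The idea is as follows. If every interval is within $R$ of $u$, each RED treats the discrepancy as noise and predicts the next increment of $u$ with an error of order $R^{m/n}$. A leak of that order absorbs this error. Along a path from the leader, the leak removes a total of order $DR^{m/n}$, which is a small fraction of $R$ once $R$ is a large multiple of $D^n$.

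\subsubsection{An invariant envelope for an arbitrary leak}

\begin{proposition}\label{prop:env}
Let Assumptions~\ref{as:depth} and~\ref{as:gains} hold, with $L=\Delta=1$. There are constants $\kappa_0\ge1$ and $C,c>0$, depending only on $m$ and $k_0,\dots,k_m$, with the following property. Let $\kappa\ge\kappa_0$, let $\lambda$ be any leak, and put $\psi(w)=w-2\lambda(w)$. Suppose that $R_*\ge\max\{D^n,2\varepsilon\}$ and
\begin{equation}\label{eq:cond}
\lambda\big(\psi^{2D}(R/2)\big)\ge\delta+\kappa R^{\frac mn}\qquad\text{for all }R\ge R_*.
\end{equation}
Put $\rho[k]=\max\{R_*^{1/n},\,C\rho_0-ck\}$. Then, for all $i$, $\mu$ and $k$,
\begin{equation}\label{eq:env}
u(k)-\rho[k]^n\le\ell_i[k]\le r_i[k]\le u(k)+\rho[k]^n
\end{equation}
and $|z_{i,\mu}[k]-u^{(\mu)}(k)|\le C\rho[k]^{n-\mu}$.
\end{proposition}

\begin{proof}
Let $\mf e_i$ have components $e_{i,\mu}=z_{i,\mu}-u^{(\mu)}$, and take $V,\alpha,A$ from Lemmas~\ref{le:lyap} and~\ref{le:red} in Appendix~\ref{sec:aux}. Fix $c>0$ with $c\le\min\{1/2,\alpha/(2A)\}$ and $(1+2c)^n\le2$. We prove by induction both~\eqref{eq:env} and
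\begin{equation}\label{eq:Vinv}
V(\mf e_i[k])\le2A\rho[k].
\end{equation}
By homogeneity of $V$, inequality~\eqref{eq:Vinv} implies $|e_{i,\mu}[k]|\le C_1\rho[k]^{n-\mu}$ for a constant $C_1$. Likewise, $V(\mf e_i[0])$ is at most a constant times $\rho_0$. Choose $C\ge\max\{2,C_1\}$ so large that~\eqref{eq:Vinv} holds at $k=0$. All initial endpoints are then within $\rho[0]^n/2$ of $u(0)$. Set $\kappa_0=2(2C_1+n+1)$.

Assume that \eqref{eq:env} and \eqref{eq:Vinv} hold up to sample $k$. Note that $\rho[k]\ge D\ge1$.

\emph{Step 1: the differentiators.} The input of each RED is within $\rho[k]^n$ of $u(k)$. Lemma~\ref{le:red} gives
\[
V(\mf e_i[k+1])\le\max\{2A\rho[k]-\alpha,\ A\rho[k]\}\le2A(\rho[k]-c)\le2A\rho[k+1].
\]

\emph{Step 2: the intervals over one sample.} Put
\[
R=\rho[k]^n,\qquad\omega=\delta+\kappa R^{\frac mn},\qquad t_0=\max\{0,k-2D\},\qquad b[t]=u(t)+\rho[t]^n.
\]
Let $t$ be a sample in $[t_0,k]$. Then $\rho[k]\le\rho[t]\le\rho[k]+2cD\le(1+2c)\rho[k]$, so $\rho[t]^m\le2R^{m/n}$. Taylor's formula gives
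\[
\big|F_i[t]-u(t+1)+u(t)\big|\le\sum_{\nu=1}^m\frac{C_1\rho[t]^{n-\nu}}{\nu!}+1\le(2C_1+1)\rho[t]^m.
\]
Also $0\le\rho[t]^n-\rho[t+1]^n\le n\rho[t]^m$. By the choice of $\kappa_0$,
\begin{equation}\label{eq:ceiling}
b[t+1]-F_i[t]\ge b[t]+\delta-\omega.
\end{equation}
Define $g_i[t]=b[t]-\ell_i[t]$ and $\bar g_i[t]=b[t]+\delta-\underline y_i[t]$. From~\eqref{eq:env} and $\varepsilon\le R/2$ we get $\overline y_i[t]\le b[t]+\delta$, that is, $w_i[t]\le\bar g_i[t]$. Substitute~\eqref{eq:ceiling} into~\eqref{eq:interval}. Since $\lambda$ is nondecreasing and $1$-Lipschitz,
\begin{align}
g_i[t+1]&\ge\bar g_i[t]-\lambda(w_i[t])-\omega\ \ge\ \bar g_i[t]-\lambda(\bar g_i[t])-\omega,\label{eq:low}\\
b[t+1]-r_i[t+1]&\ge\bar g_i[t]-w_i[t]+\lambda(w_i[t])-\omega\ \ge\ \lambda(\bar g_i[t])-\omega.\label{eq:up}
\end{align}

\emph{Step 3: propagation from the leader.} Let $G_s=\psi^s(R/2)$. This sequence is nonincreasing, so~\eqref{eq:cond} gives $\lambda(G_s)\ge\omega$ for $0\le s\le2D$. Call follower $i$ \emph{informed at step $s$} if $g_i[t_0+s]\ge G_s$. At a sample $t=t_0+s\le k$, we have $\bar g_i[t]\ge G_s$ in each of three cases:
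\begin{itemize}
\item $i$ is informed at step $s$, because $\underline y_i\le\ell_i$;
\item $i$ hears the lower endpoint of a follower $j$ informed at step $s$, because $\underline y_i\le\ell_j+\delta$;
\item $i$ hears the leader, because then $\bar g_i[t]\ge\rho[t]^n-\varepsilon\ge R/2$.
\end{itemize}
The map $w\mapsto w-\lambda(w)$ is increasing. In each case~\eqref{eq:low} therefore gives $g_i[t+1]\ge G_s-2\lambda(G_s)$, so $i$ is informed at step $s+1$.

If $t_0=0$, every follower is informed at step $0$, since $g_i[0]\ge\rho[0]^n/2\ge R/2$, and it stays informed. Otherwise $k=t_0+2D$. Take a path $i_0,\dots,i_D=i$ from Assumption~\ref{as:depth}, starting at sample $t_0$. Each follower broadcasts its lower endpoint at one of any two consecutive samples. By induction on $d$, the agent $i_d$ is therefore the leader or is informed at step $2d$.

In both situations $\bar g_i[k]\ge G_{2D}$ for every $i$, and~\eqref{eq:up} yields $r_i[k+1]\le b[k+1]$. Steps 2 and 3 with signs reversed and the two endpoints exchanged yield $\ell_i[k+1]\ge u(k+1)-\rho[k+1]^n$. This completes the induction.
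\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}

The function~\eqref{eq:leak} is a leak, being a minimum of concave nondecreasing functions. We claim that the inequality in~\eqref{eq:cond} holds at every $R$ for which
\begin{equation}\label{eq:two}
16D\big(8\kappa R^{\frac mn}+\lambda_0(R)\big)\le R
\qquad\text{and}\qquad
\kappa R^{\frac mn}+\lambda_0(R/4)\ge\delta.
\end{equation}
The first condition gives $\psi^{2D}(R/2)\ge R/2-4D\lambda(R)\ge R/4$. It also shows that at $w=R/4$ the minimum in~\eqref{eq:leak} equals its second term. Hence
\[
\lambda\big(\psi^{2D}(R/2)\big)\ge8\kappa(R/4)^{\frac mn}+\lambda_0(R/4)\ge2\kappa R^{\frac mn}+\lambda_0(R/4)\ge\delta+\kappa R^{\frac mn},
\]
as claimed. Both conditions in~\eqref{eq:two} hold for all $R\ge R_*$ if
\begin{equation}\label{eq:Rstar}
R_*=\max\{(256\kappa D)^n,\ 2\varepsilon,\ R_\delta\},
\end{equation}
where $R_\delta=\delta^{n/m}$ in case (i), $R_\delta=128\bar D\delta$ in case (ii), and $R_\delta=32D\bar\delta$ in case (iii). In every case $R_*^{1/n}\le C\tau$, so Proposition~\ref{prop:env} gives~\eqref{eq:bound}. \qed

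\section{Performance Analysis}\label{sec:perf}

\subsection{Lower bounds for algorithms that know the network}

Fix a time-invariant network of depth $D$. An \emph{algorithm} assigns to each follower an arbitrary deterministic state machine. The machines may differ, may be designed for this network, and may know the sender of each message. A follower's estimates and messages at sample $k$ are functions of its state, and what it receives at sample $k$ affects its state at sample $k+1$. Let $E_\mu(\varepsilon,\delta)$ be the supremum of
\[
\limsup_{k\to\infty}\ \max_i|x_{i,\mu}[k]-u^{(\mu)}(k\Delta)|
\]
over all initial states and all admissible signals and noises.

\begin{theorem}\label{th:lower}
Every algorithm on every fixed network of depth $D$ satisfies the following for $\mu=0,\dots,m$.
\begin{itemize}
\item[(a)] Even if the followers exchange arbitrary messages without noise,
\[
E_\mu(\varepsilon,0)\ge cL\big(D\Delta+(\varepsilon/L)^{1/n}\big)^{n-\mu},
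\]
where $c>0$ depends only on $m$.
\item[(b)] Suppose that $D\ge2$, that links between followers are bidirectional, and that each follower sends only $x_{i,0}$. Then $E_\mu(0,\delta)\ge\frac18L\,(D\delta/L)^{(n-\mu)/n}$ for every $\delta>4E_0(0,0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $L=\Delta=1$ and fix $\mu$.

(a) Let $\chi$ be smooth and supported in $[0,2]$, with $|\chi^{(n)}|\le1$ and $\chi^{(\mu)}(1)\ne0$. For any signs $\sigma_j\in\{-1,1\}$, the signal
\[
u(t)=\sum_{j\ge0}\sigma_jD^n\chi(t/D-2j)
\]
is admissible. At sample $(2j+1)D$, the state of a follower at distance $D$ depends on $u$ only up to time $2jD$. It is thus independent of $\sigma_j,\sigma_{j+1},\dots$. Choosing the signs one after another, we make its error at least $|\chi^{(\mu)}(1)|D^{n-\mu}$ at all these samples.

For $a>0$, let $f_a(t)=a\cos(a^{-1/n}t+\varphi)$, with $\varphi$ chosen so that $|f_a^{(\mu)}(0)|=a^{1-\mu/n}$. This signal is admissible. The multiples of $a^{-1/n}$ return arbitrarily close to $2\pi\mathbb Z$, so $\limsup_k|f_a^{(\mu)}(k)|=a^{1-\mu/n}$. If $\varepsilon>0$, leader noise can turn both $f_\varepsilon$ and $-f_\varepsilon$ into the zero signal. Hence $E_\mu(\varepsilon,0)\ge\varepsilon^{1-\mu/n}$. The two bounds together give (a).

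(b) Put $a=(D-1)\delta/2$. For $d=1,\dots,D$, consider a noise-free execution with signal $u_d=\frac{d-1}{D-1}f_a$. Consecutive signals differ by at most $\delta/2$, and $E_0(0,0)<\delta/4$. So from some sample $t_1$ on, the messages of any one follower in executions $d$ and $d+1$ differ by at most $\delta$.

Now let the signal be $u_1=0$, and start each follower at distance $d$ in the state it has at sample $t_1$ of execution $d$. The distances of neighboring followers differ by at most one. Link noise can therefore give each follower at distance $d$ exactly the messages it receives in execution $d$, forever. A follower at distance $D$ then produces the estimates of execution $D$ although the signal is zero. Thus $2E_\mu(0,\delta)\ge a^{1-\mu/n}$, and $a\ge D\delta/4$.
\end{proof}

\begin{remark}
For $\delta=0$, Theorem~\ref{th:main}(i) and Theorem~\ref{th:lower}(a) agree up to a constant on every fixed network. Scalar messages, an unidentified leader and an unknown graph together cost only a constant factor. Letting $\delta\to\infty$ in part (b) shows that the coefficient of $\delta$ in Theorem~\ref{th:main}(ii), with $\bar D=D$, also has the best possible order. We do not claim that case (iii) is optimal among algorithms designed for one given value of $\delta$.
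\end{remark}

\subsection{The trade-off when depth and link noise are both unknown}

In case (i) of Theorem~\ref{th:main} the signal error bound grows like $\delta^{n/m}$, whereas that of a single RED is linear in the noise. We now show that this exponent is forced. In this subsection $L=\Delta=1$ and $\varepsilon=0$.

\begin{definition}\label{def:anon}
An \emph{anonymous protocol} consists of a state space contained in a normed space and two arbitrary maps $\Phi,\Psi$, common to all followers and all networks, with
\[
\mf s_i[k+1]=\Phi(\mf s_i[k],\mathcal Y_i[k]),\qquad(x_{i,0}[k],\dots,x_{i,m}[k])=\Psi(\mf s_i[k]).
\]
Each follower broadcasts $x_{i,0}$. A value received from the leader may be marked as such in $\mathcal Y_i[k]$.
\end{definition}

\begin{definition}\label{def:guar}
An anonymous protocol \emph{guarantees} a finite function $\beta(D,\delta)$, defined for integers $D\ge1$ and reals $\delta\ge0$, if both of the following hold.
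\begin{itemize}
\item[(G1)] In every execution with depth at most $D$ and link noise at most $\delta$, for any $N$ and any initial states, there is $k_*$ such that $|x_{i,0}[k]-u(k)|\le\beta(D,\delta)$ for all $i$ and all $k\ge k_*$.
\item[(G2)] If $u$ is constant, the states remain bounded, and $k_*$ can be chosen to depend only on $N,D,\delta,u$ and a bound on the initial states.
\end{itemize}
\end{definition}

The protocol \eqref{eq:interval}--\eqref{eq:red} is anonymous and does not use the mark. By Proposition~\ref{prop:env}, it guarantees any function $R_*(D,\delta)$ that meets the hypotheses of that proposition.

\begin{theorem}\label{th:trade}
\begin{itemize}
\item[(a)] Let $p,q\ge1$. Some anonymous protocol guarantees a constant multiple of $D^q+\delta^p$ if and only if
\[
q\ge m+1\qquad\text{and}\qquad\frac1p+\frac1q\le1.
\]
\item[(b)] Suppose that an anonymous protocol guarantees $\beta$, and that $\beta(2,\delta)\le K\delta+K'$ for all $\delta\ge0$, with $K,K'>0$. Then there are $\delta_*,c_*>0$ such that $\beta(D,\delta_*)\ge c_*2^{D/(8K+1)}$ for all large $D$.
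\item[(c)] For every $K\ge256$, there are $K'>0$ and an anonymous protocol that guarantees a function with $\beta(2,\delta)\le K\delta+K'$ and $\beta(D,\delta)\le K'(1+\delta)\,2^{512nD/K}$.
\end{itemize}
The positive statements are attained by \eqref{eq:interval}--\eqref{eq:red} with suitable leaks.
\end{theorem}

Theorem~\ref{th:main}(i) is the corner $(q,p)=(n,n/m)$ of the region in (a). Parts (b) and (c) show that the best exponential rate has order $1/K$. Since the leader may be marked, identifying it does not help.

The negative statements come from the next lemma. Its idea is that a chain of agents has to attenuate any disagreement it passes on. Otherwise, copies of those agents could sustain the disagreement among themselves in a network of depth two. A long enough chain therefore hides a large error below the noise.

\begin{lemma}\label{le:key}
Suppose that an anonymous protocol guarantees $\beta$, with $\beta(2,\delta)\le K\delta^p+K'$ for all $\delta\ge0$, where $p\ge1$ and $K,K'>0$. There are positive constants $\delta_*,M_*,C_*$ with the following property. Put
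\[
Q(M)=\begin{cases}C_*M^{1-1/p},&p>1,\\ (8K+1)(1+\log_2M),&p=1.\end{cases}
\]
For every $X\ge1$ there is $M\in[X,C_*X^p]$ such that
\begin{equation}\label{eq:key}
\beta(D,\delta_*)\ge M/2-M_*-1\qquad\text{for all integers }D\ge Q(M)+3.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta_0=\beta(1,0)+1$. A \emph{relay} is a follower that hears the leader and no one else. If $u$ is constant, then by (G1) a relay can be started in a state from which its broadcast always stays within $\delta_0$ of $u$. We always start it so. Link noise of size $\delta_0+|v-u|$ can then turn its broadcast into any constant $v$. Only relays will hear the leader, so no other follower receives a marked value.

\emph{Step 1: a reference chain.} Run agents $1,2,\dots$ from arbitrary states. Let agent $j$ have state $\mf s_j[k]$ and broadcast $v_j[k]$. Give agent $1$ the input $\{X\}$, and give agent $j\ge2$ the input $\{v_{j-1}[k],0\}$.

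For any $J$, the first $J$ agents behave in this way in a network of depth two with $u=0$ and link noise $X+\delta_0$. In that network all of them hear one relay, and each agent $j\ge2$ also hears agent $j-1$. Hence their states are bounded, and eventually
\[
|v_j[k]|\le B:=K(X+\delta_0)^p+K'.
\]
The number $B$ does not depend on $J$. We specify $J$ in Step 4, in terms of $X$ and $B$.

\emph{Step 2: values that recur.} The \emph{labels} at sample $k$ are the pairs $(j,\lfloor v_j[k]\rfloor)$ with $j\le J$. Only finitely many labels ever occur. For a set $S$ of labels, an \emph{$S$-window} is an interval of samples in which all labels belong to $S$. Among the sets that have arbitrarily long windows, choose $S$ minimal under inclusion.

Removing any label from $S$ leaves a set whose windows have bounded length. So there is an integer $P$ such that every label of $S$ occurs among any $P$ consecutive samples of any $S$-window. This is a finite form of Birkhoff's recurrence argument. Define
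\[
A_j=\{a:(j,a)\in S\},\qquad U_j=A_j\cup\dots\cup A_J,\qquad M_j=\max_{a\in U_j}|a|.
\]
Each $A_j$ is nonempty and each label of $S$ occurs infinitely often. Thus $B+1\ge M_1\ge\dots\ge M_J$. For $j<J$, let $a_j$ be a point of $A_j$ farthest from $U_{j+1}$, and let $\gamma_j$ be its distance from $U_{j+1}$. Let $a_J$ be any point of $A_J$.

\emph{Step 3: replay in a network of depth two.} We claim that
\begin{equation}\label{eq:replay}
M_{j+1}\le K(\gamma_j+\delta_0)^p+K'+1\qquad(1\le j<J).
\end{equation}
Take $u=0$, one relay, and followers $(i,h)$ with $j<i\le J$ and $0\le h<2P$, which we call copies. Every copy always hears the relay and receives $0$ from it. The depth is thus at most two. Given $T$, choose an $S$-window $[t,t+T+2P]$, and start copy $(i,h)$ in the state $\mf s_i[t+h]$.

We choose further links so that copy $(i,h)$ has state $\mf s_i[t+h+k]$ at every sample $k\le T$. Suppose that this holds at some $k<T$. For $i>j+1$, let copy $(i,h)$ hear copy $(i-1,h)$ without noise. It then has the required input.

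Copy $(j+1,h)$ requires the value $v_j[t+h+k]$. The floor of this value lies in $A_j$, so it is within $\gamma_j$ of some $a\in A_{i'}$ with $i'>j$. The label $(i',a)$ occurs at least twice among the samples $t+k,\dots,t+k+2P-1$. Hence at least two copies are now broadcasting a value with floor $a$, and one of them is different from $(j+1,h)$. Let $(j+1,h)$ hear that copy. Noise of size at most $\gamma_j+1$ turns its broadcast into the required value. This completes the induction. From sample $T$ on, drop these further links.

We have built an execution with link noise at most $\gamma_j+\delta_0$. At sample $T$, by the recurrence of labels, some copy broadcasts a value of modulus at least $M_{j+1}-1$. The number of followers and the bound on their initial states do not depend on $T$. By (G2) we may take $T\ge k_*$, which proves~\eqref{eq:replay}.

\emph{Step 4: the chain attenuates.} Put $\gamma(R)=(R/(4K))^{1/p}$. Choose $M_*\ge1$, independent of $X$, such that
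\[
K(\gamma(R)+\delta_0)^p+K'+1\le R/2\qquad\text{for all }R\ge M_*.
\]
Fix $R\ge M_*$, and let $j<j'$ be two indices with $M_j,M_{j'}\in(R/2,R]$. Then $M_{j+1}>R/2$, so~\eqref{eq:replay} forces $\gamma_j>\gamma(R)$. Since $a_{j'}\in U_{j+1}$, we get $|a_j-a_{j'}|>\gamma(R)$. These points lie in $[-R,R]$. The number of indices with $M_j\in(R/2,R]$ is therefore at most
\[
\frac{2R}{\gamma(R)}+1=2(4K)^{1/p}R^{1-1/p}+1.
\]
Let $M=\max\{X,M_1\}$, and sum this bound over those $R=M,M/2,M/4,\dots$ that exceed $M_*$. For a large enough $C_*$, independent of $X$ and $J$, at most $Q(M)$ indices have $M_j>M_*$, and also $M\le X+B+1\le C_*X^p$. We choose $J>Q(X+B+1)$. Then there is a first index $j_*\le J$ with $M_{j_*}\le M_*$, and $j_*\le Q(M)+1$.

\emph{Step 5: a fixed network with a large error.} Take $u=X$, one relay, the agents $1,\dots,j_*$, and one more follower, the \emph{decoy}. Agent $1$ hears the relay and receives $X$ from it. Agent $j\ge2$ hears agent $j-1$ without noise, and also hears the decoy. The decoy hears only agent $j_*$. The depth is at most $j_*+2\le Q(M)+3$.

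A follower whose input is always $\{0\}$ occurs behind a relay in an execution with signal $0$ and link noise $\delta_0$. So there is a state from which, under this input, its broadcast always has modulus at most $\beta(2,\delta_0)$. Start the decoy in that state. Start each agent $j$ in the state $\mf s_j[t]$, where $[t,t+T]$ is an $S$-window. Put
\[
\delta_*=\max\{\delta_0,\ \beta(2,\delta_0),\ M_*+1\},
\]
which does not depend on $X$. In the window, $|v_{j_*}|\le M_*+1$. By induction on $k\le T$, noise of size $\delta_*$ can turn the broadcasts of both agent $j_*$ and the decoy into $0$, and agent $j$ then broadcasts $v_j[t+k]$.

Agent $j_*$ thus has error at least $X-M_*-1$ up to sample $T$. If $M_1>M_*$, the maximum defining $M_1$ is attained in some $A_j$ with $j<j_*$. That agent has error at least $M_1-1-X$ once in every $P$ samples. The initial states are bounded independently of $T$, so by (G2) we may take $T\ge k_*+P$. In either case, for $D\ge Q(M)+3$,
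\[
\beta(D,\delta_*)\ge\max\{X,M_1-X\}-M_*-1\ge M/2-M_*-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trade}]
(b) Apply Lemma~\ref{le:key} with $p=1$. For large $D$, take $X=C_*^{-1}2^{(D-3)/(8K+1)-1}$. Then $Q(M)\le Q(C_*X)=D-3$, and~\eqref{eq:key} gives $\beta(D,\delta_*)\ge X/2-M_*-1\ge X/4$.

(a) Suppose that a multiple of $D^q+\delta^p$ is guaranteed. Theorem~\ref{th:lower}(a), applied to paths, gives $q\ge n$. Part (b) excludes $p=1$. For $p>1$, use~\eqref{eq:key} with $D=\lceil Q(M)\rceil+3$. It shows that $M$ is at most a constant times $M^{q(1-1/p)}$ for arbitrarily large $M$. Hence $q(1-1/p)\ge1$, which is $1/p+1/q\le1$.

Conversely, let $q\ge n$ and $p\ge q/(q-1)$. Use the leak~\eqref{eq:leak} with $\lambda_0(w)=w^{1-1/q}$. The conditions~\eqref{eq:two} hold for all
\[
R\ge R_*=\max\big\{(256\kappa D)^n,\ (32D)^q,\ 4\delta^{q/(q-1)}\big\}.
\]
The protocol therefore guarantees $R_*$. Since $\delta^{q/(q-1)}\le1+\delta^p$, this is at most a constant multiple of $D^q+\delta^p$.

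(c) Use the leak $\lambda(w)=\theta w$ with $\theta=64/K\le1/4$, and put $\Gamma_D=(4/\theta)\,2^{8\theta D}$. Since $1-x\ge4^{-x}$ on $[0,1/2]$,
\[
\lambda\big(\psi^{2D}(R/2)\big)=\tfrac12\theta(1-2\theta)^{2D}R\ge2R/\Gamma_D.
\]
So~\eqref{eq:cond} holds with $R_*=\Gamma_D\delta+(\kappa\Gamma_D)^n$. Moreover $R_*\ge D^n$, because $\Gamma_D\ge D$. Finally, $\Gamma_D=(K/16)\,2^{512D/K}$ and $\Gamma_2\le K$, which gives both stated bounds.
\end{proof}

\section{Example}\label{sec:ex}

The following comparison is computed in closed form. Let $m=1$ and $\varepsilon=0$. Let the $N\ge2$ followers form a complete graph in which only follower $1$ hears the leader. Then $D=2$ for every $N$.

The sampled-data protocol of~\cite{source} is driven by the residuals $\sum_{j\in\mathcal N_i}(x_{i,0}-y_{ij})$. With the tuning prescribed there, $x_{i,1}$ changes at each sample by $0$ or $\pm k_1\tilde L\Delta$, where $k_1>1$ and $\tilde L\ge NL$. Take $u(t)=Lt^2/2$ and $\delta=0$. Either $x_{i,1}$ changes infinitely often or its error diverges. In both cases the upper limit of the derivative error is at least $(N-1)L\Delta/2$.

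Next, take $u=0$ and add the constant $\delta$ to every message between followers. All residuals vanish at
\[
x_{1,0}=N(N-1)\delta,\qquad x_{i,0}=(N^2-1)\delta\quad(i\ge2).
\]
With zero derivative estimates, this is an equilibrium for every choice of gains. For $N=100$, the two errors are $49.5L\Delta$ and $9999\delta$.

On the same network, use \eqref{eq:interval}--\eqref{eq:leak} in case (ii) with $\bar D=2$. By~\eqref{eq:env} and~\eqref{eq:Rstar}, the signal error is eventually at most $\max\{(512\kappa)^2L\Delta^2,\,256\delta\}$. The derivative error is eventually at most $C(L\Delta+\sqrt{L\delta})$. We have not tried to optimize these constants, but they hold for every $N$.

\section{Conclusions}\label{sec:concl}

When only the leader's signal is noisy, the best worst-case accuracy of a fixed network of depth $D$ has the same order as that of one differentiator sampled every $D\Delta$. A scalar protocol attains it without any knowledge of the network, and keeps the same bound on time-varying directed networks that satisfy Assumption~\ref{as:depth}. Link noise adds $D\delta$ to the effective noise if $D$ or $\delta$ is known. If neither is known, Theorem~\ref{th:trade} gives all the exponents attainable by anonymous protocols for the signal error, and changing the leak reaches each of them.

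Several questions remain. The constants are not sharp, and $\kappa_0$ comes from a compactness argument. The proof of Theorem~\ref{th:trade} uses directed links, rewiring at every sample, and messages that do not identify their sender. It does not give a trade-off for protocols that need to work only on fixed or on undirected networks.

\appendix
\section{Auxiliary results}\label{sec:aux}

For $L=1$, the error $\mf e=(e_0,\dots,e_m)$ of a noise-free continuous-time RED satisfies the inclusion $\dot{\mf e}\in\mathcal F(\mf e)$ given by
\begin{equation}\label{eq:incl}
\dot e_\mu=e_{\mu+1}-k_\mu\sgn{e_0}{\frac{m-\mu}{n}}\quad(\mu<m),\qquad
\dot e_m\in-k_m\operatorname{Sign}(e_0)+[-1,1].
\end{equation}
Here $\operatorname{Sign}$ agrees with $\operatorname{sign}$ except that $\operatorname{Sign}(0)=[-1,1]$. The map $\mathcal F$ is upper semicontinuous, has compact convex values, and is homogeneous for the dilation $e_\mu\mapsto s^{n-\mu}e_\mu$, $s>0$. The next statement is the converse Lyapunov theorem for such inclusions, after taking a power of the function. Explicit functions for suitable gains are given in~\cite{cruz}.

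\begin{lemma}[\cite{nakamura,bernuau}]\label{le:lyap}
Under Assumption~\ref{as:gains}, there is a continuous positive definite function $V$, of class $C^1$ outside the origin and homogeneous of degree one for this dilation, such that $\nabla V(\mf e)^\top\mf f<0$ for all $\mf e\ne\mf0$ and all $\mf f\in\mathcal F(\mf e)$.
\end{lemma}

We need a one-step form of the accuracy theorem of~\cite{livne}, and include its proof.

\begin{lemma}\label{le:red}
Let Assumption~\ref{as:gains} hold and let $L=1$. There are $\alpha,A>0$, depending only on $m$ and $k_0,\dots,k_m$, with the following property. If $\rho\ge\Delta$ and the input $(\ell_i+r_i)/2$ of~\eqref{eq:red} is within $\rho^n$ of the current value of $u$, then the errors $e_\mu=z_{i,\mu}-u^{(\mu)}$ satisfy
\[
V(\mf e^+)\le\max\{V(\mf e)-\alpha\Delta,\ A\rho\}.
\]
\end{lemma}

\begin{proof}
By Taylor's formula, $\mf e^+=\mf e+\Delta\mf f$, where
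\[
f_\mu=\sum_{\nu=1}^{m-\mu}\frac{\Delta^{\nu-1}}{\nu!}e_{\mu+\nu}-k_\mu\sgn{e_0-\zeta}{\frac{m-\mu}{n}}+\Delta^{m-\mu}\xi_\mu,\qquad|\zeta|\le\rho^n,\quad|\xi_\mu|\le1.
\]
This relation is invariant under the scaling $(e_\mu,\zeta,\Delta,\rho)\mapsto(s^{n-\mu}e_\mu,s^n\zeta,s\Delta,s\rho)$.

We claim that there is $\alpha>0$ such that $V(\mf e^+)\le1-\alpha\Delta$ whenever $V(\mf e)=1$ and $0<\Delta\le\rho\le\alpha$. Otherwise, take counterexamples with $\alpha\to0$. The set $\{V=1\}$ is compact and $\mf f$ is bounded along this sequence. Along a subsequence, $\mf e\to\mf e^*\ne\mf0$ and $\mf f\to\mf f^*$. Since $\Delta,\zeta\to0$, we have $\mf f^*\in\mathcal F(\mf e^*)$. The mean value theorem gives
\[
\nabla V(\mf e^*)^\top\mf f^*=\lim\frac{V(\mf e+\Delta\mf f)-V(\mf e)}{\Delta}\ge0,
\]
which contradicts Lemma~\ref{le:lyap}.

By scaling, $V(\mf e^+)\le V(\mf e)-\alpha\Delta$ whenever $V(\mf e)\ge\rho/\alpha$. If instead $V(\mf e)\le\rho/\alpha$, scale to $\rho=1$. Then $\mf e$, $\Delta$ and $\mf f$ lie in fixed bounded sets, so $V(\mf e^+)\le A$ for a constant $A$. Scaling back gives $V(\mf e^+)\le A\rho$.
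\end{proof}

\end{document}
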